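# Non-Sequential Decentralized Stochastic Control with Infinitely Many Decision Makers: Static Reducibility and Optimal Policies under Solvability and Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Static reduction rests on a change of measure which is ordinarily built one decision maker at a time, in the order of play. We study teams with countably many decision makers, standard Borel spaces and independent measurement noises, for which no order of play need exist. We assume Witsenhausen's solvability property: the closed-loop equations have a unique solution for every policy and every realization.

We show that a measure dominates the measurement laws of all feedback policies as soon as it dominates those of the constant policies. This follows from an explicit Lebesgue decomposition of the closed-loop law with respect to any product measure whose factors dominate the individual channels. It is a Kabanov–Liptser–Shiryaev criterion that needs no filtration. If each channel is uniformly approximable using finitely many actions, open-loop domination is necessary and sufficient for a policy-independent static reduction.

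For compact action spaces and dominated channels that are continuous in total variation, we obtain two further results, whether or not a reduction exists. An optimal policy exists for nonnegative lower semicontinuous costs. For bounded continuous costs, finite static teams approximate the problem uniformly over policies. We also show that Causality and Causal Implementability are equivalent in this model.

## 1 Introduction

A stochastic team consists of decision makers (DMs) who share a cost but act on different measurements. The team is *non-sequential* when the order of their actions is not fixed in advance. Witsenhausen [21] introduced two properties for such systems. *Causality* asks that an order be produced as play unfolds. *Solvability* asks only that each policy determine a unique outcome. He showed that the first implies the second and that the converse fails. Andersland and Teneketzis [1] introduced *Causal Implementability*, which characterizes the absence of deadlock; see also [17].

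For sequential teams, a principal tool is Witsenhausen's *static reduction* [22]. It makes the measurements exogenous and moves their dependence on the actions into the cost. The existence theorems of [7, 15, 24] are built on it. Mrani-Zentar, Simpson and Yüksel [12] obtained a policy-independent reduction for finite non-sequential teams under Causality, by relabeling the DMs according to their time of action. Their conclusion indicates that a reduction under solvability alone would depend on the policy.

Infinite-horizon problems and infinite networks have infinitely many DMs. The likelihood ratio is then an infinite product, and the closed-loop law may be singular even when every channel has a density. Kakutani [9] decided when this happens for independent measurements. Kabanov, Liptser and Shiryaev [8] did so for measurements generated in sequence, using martingales and stopping times. A solvable team need not have a first DM, and its partial likelihood products need not form a martingale.

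Change-of-measure formulas without an order are known on Wiener space, under differentiability assumptions [20, 25], and on Poisson space, under a cyclic vanishing condition [14]. In our setting the measurement functions and policies are only Borel. Finite solvable systems are also studied in physics, as *process functions* [4, 5, 6], and we adapt two elementary facts from that literature. Infinite teams with an exchangeable structure are treated in [16]. We assume no symmetry.

**Contributions.** Throughout, the spaces are standard Borel and the measurement noises are independent. In (i)–(iii) the team is solvable and need not be causal.

(i) Let $Q$ be a product measure whose factors dominate the channels. We compute the Lebesgue decomposition of every closed-loop law with respect to $Q$ (Theorem 3.1). The absolutely continuous part is the restriction to the event that a sum of squared Hellinger distances is finite.

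(ii) Any measure that dominates the open-loop laws dominates all closed-loop laws (Theorem 3.2). Under a locality assumption on the channels, this open-loop condition is equivalent to the existence of a policy-independent static reduction (Theorem 3.3).

(iii) Under domination, compactness and continuity assumptions, finite static teams approximate the infinite team uniformly, and an optimal deterministic policy exists (Theorem 4.1). This covers teams which have no static reduction.

(iv) Causal Implementability is equivalent to Causality for countably many DMs, and it implies solvability (Theorem 2.1). The preceding results therefore apply to deadlock-free teams as well.

## 2 Properties of Non-Sequential Teams with Infinitely Many Decision Makers

### 2.1 An intrinsic model

We use the model of [12, Section 2.1], with infinitely many DMs and independent noises. Its components are as follows.

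1. The DMs are indexed by $\mathbb N=\{1,2,\dots\}$. A finite team is obtained by giving the remaining DMs one-point spaces.
2. The primitive variables $\omega=(\omega_0,\omega_1,\dots)\in\Omega=\prod_{i\ge0}\Omega_i$ are independent, with laws $\nu_0,\nu_1,\dots$. All shared randomness is in $\omega_0$, and $\omega_i$ is the noise of DM $i$.
3. DM $i$ has action space $\mathbb U^i$ and measurement space $\mathbb Y^i$. We put $\mathbb U=\prod_i\mathbb U^i$ and $\mathbb Y=\prod_i\mathbb Y^i$. All spaces are nonempty and standard Borel.
4. The measurements are $y^i=\eta^i(\omega_0,\omega_i,\mathbf u)$, with $\eta^i$ Borel.
5. A policy $\gamma\in\Gamma$ is a sequence of Borel maps $\gamma^i:\mathbb Y^i\to\mathbb U^i$. We write $\gamma(\mathbf y)=(\gamma^i(y^i))_i$.
6. The cost is $J(\gamma)=E[c(\omega_0,\mathbf u)]$. Here $c\geq0$ is Borel and $\mathbf u$ solves
$$u^i=\gamma^i\big(\eta^i(\omega_0,\omega_i,\mathbf u)\big),\qquad i\in\mathbb N. \tag{1}$$

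The *channel* $K_i(\omega_0,\mathbf u)$ is the law of $\eta^i(\omega_0,\omega_i,\mathbf u)$ for fixed $(\omega_0,\mathbf u)$. Under the constant policy $\mathbf u$, the measurements have the *open-loop law*
$$K(\omega_0,\mathbf u)=\bigotimes_iK_i(\omega_0,\mathbf u).$$

The norm $\|\mu-\mu'\|$ is the total mass of $|\mu-\mu'|$, and $[n]=\{1,\dots,n\}$. We fix $\bar{\mathbf u}\in\mathbb U$ and write $\mathbf u^{(n)}=(u^1,\dots,u^n,\bar u^{n+1},\bar u^{n+2},\dots)$.

We use the following facts about standard Borel spaces; see [11, 14.7, 14.12, 28.5, 28.8] and [10, Chapter 1].

- **(F1)** A function with a Borel graph is Borel. A Borel set whose sections in a Polish factor are compact has a Borel projection.
- **(F2)** If an analytic set is contained in a coanalytic set, a Borel set lies between them (Lusin). If countably many coanalytic sets cover the space, they contain Borel sets which still cover it (Novikov).
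- **(F3)** The following can be chosen jointly Borel in a probability measure $\rho$ and the remaining argument: a map sending a uniform variable to a sample of $\rho$; a finite density of $\rho$ with respect to a fixed dominating probability measure; and, on a product space, a disintegration of $\rho$.

### 2.2 Causality, causal implementability and solvability

**Definition 2.1.**

(i) The team has *Property SM* (solvability) if (1) has exactly one solution for every $\gamma\in\Gamma$ and $\omega\in\Omega$. By (F1), the solution is then Borel in $\omega$.

(ii) It has *Property CI* if for every $(\omega,\mathbf u)$ there is an enumeration $s_1,s_2,\dots$ of $\mathbb N$ with the following property. For each $k$, once $\omega,u^{s_1},\dots,u^{s_{k-1}}$ are fixed at their given values, $\eta^{s_k}$ does not depend on the remaining actions.

(iii) It has *Property C* if these enumerations can be chosen so that each $s_k$ is a Borel function of $\omega$ and $(s_j,u^{s_j})_{j<k}$.

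For finite teams, the question whether CI implies C is recorded in [17]. It is addressed in [12] by passing to an equivalent system. The next result leaves the system unchanged.

**Theorem 2.1.** $C\iff CI\Rightarrow SM$.

**Proof.** C implies CI by definition. Assume CI. For a finite set $S$ and $i\notin S$, let $R_{S,i}$ be the set of $(\omega,u^S)$ at which $\eta^i$ does not depend on the remaining actions. This set is coanalytic.

For a sequence $s=(s_1,\dots,s_k)$ of distinct DMs, put $S_j=\{s_1,\dots,s_{j-1}\}$ and
$$E_s=\{(\omega,\mathbf u):(\omega,u^{S_j})\in R_{S_j,s_j}\text{ for all }j\le k\}.$$
For each $i$, the coanalytic sets $E_s$ with $s$ ending in $i$ cover $\Omega\times\mathbb U$. By (F2), they contain Borel sets $E'_s$ which still cover it.

Project $E'_s$ onto the coordinates $(\omega,u^S)$, and take the union over all $s,j$ with $(S_j,s_j)=(S,i)$. This union is an analytic subset of $R_{S,i}$. Let $B_{S,i}$ be a Borel set between the two.

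Call a DM $i$ who has not acted *available* if $(\omega,u^S)\in B_{S,i}$ for some set $S$ of DMs who have acted. At each step, let the available DM of least index act.

Given $(\omega,\mathbf u)$ and $i$, choose $s$ ending in $i$ with $(\omega,\mathbf u)\in E'_s$. The first member of $s$ who has not acted is available. It remains available until chosen, and is chosen after finitely many steps. So the procedure never halts, and $i$ eventually acts. This proves C.

Under C, a policy and a point $\omega$ determine $s_1,u^{s_1},s_2,u^{s_2},\dots$ recursively. The sequence $(s_k)$ is the ordering of any $\mathbf u$ that extends these values, so it lists every DM. The recursion thus gives a solution of (1), and every solution agrees with it by induction. $\diamond$

**From now on we assume Property SM.** We write $P^\gamma_{\omega_0}$ for the law of $\mathbf y$ under $\gamma$ when $\omega_0$ is fixed.

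### 2.3 Changing finitely many channels

Fix $\omega_0$. Write $\mathbf u\sim_i\mathbf u'$ if $\eta^i(\omega_0,\cdot,\mathbf u)=\eta^i(\omega_0,\cdot,\mathbf u')$. A function is *$i$-invariant* if its value is unchanged when $\mathbf u$ is replaced by some $\mathbf u'\sim_i\mathbf u$. The channel $K_i$ is $i$-invariant.

The first lemma is a version of the pairwise exclusivity of process functions [6].

**Lemma 2.1.** If $\mathbf u\neq\mathbf u'$, there is an $i$ with $u^i\ne u'^i$ and $\mathbf u\sim_i\mathbf u'$. In particular, $K_i$ does not depend on $u^i$.

**Proof.** Suppose not. For each $i$ with $u^i\ne u'^i$, choose $\omega_i$ at which the two measurements differ, and let $\gamma^i$ send them to $u^i$ and $u'^i$ respectively. For every other $i$, let $\gamma^i\equiv u^i$. Then both vectors solve (1), contrary to SM. $\diamond$

Now fix a policy $\gamma$ as well. A *mechanism* for DM $i$ consists of a standard Borel random seed $\xi_i$ and an $i$-invariant Borel map $g_i(\xi_i,\mathbf u)\in\mathbb Y^i$. Seeds of different DMs are independent. The channel $C_i(\mathbf u)$ of the mechanism is the law of $g_i(\xi_i,\mathbf u)$. By (F3), every $i$-invariant Borel stochastic kernel is the channel of some mechanism.

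The *original* mechanism is $\eta^i$, with seed $\omega_i$. A mechanism is *exogenous* if the action $\gamma^i(g_i(\xi_i,\mathbf u))$ does not depend on $\mathbf u$. A family of mechanisms is *admissible* if all but finitely many of them are original or exogenous.

The next proof eliminates one DM at a time, as is done for finite systems in [4].

**Lemma 2.2.** Consider an admissible family.

(i) For all values of the seeds, the equations $y^i=g_i(\xi_i,\mathbf u)$, $u^i=\gamma^i(y^i)$ have a unique solution. It is Borel in the seeds.

(ii) Changing the seed or the mechanism of DM $i$ does not change the $\sim_i$-class of the solution. Hence, given the other seeds, $C_i(\mathbf u)$ is a fixed measure, and it is the conditional law of $y^i$.

**Proof.** If $\mathbf u\sim_j\mathbf u'$ and both satisfy the equations of DM $j$, then $u^j=u'^j$. Lemma 2.1 therefore gives uniqueness. It also shows that two vectors satisfying the equations of all $j\ne i$ are $\sim_i$-equivalent, which gives (ii).

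For existence, we induct on the number of mechanisms that are neither original nor exogenous. If there are none, apply SM, with constant policies for the exogenous DMs. Otherwise, let $i$ have such a mechanism. Replace it by a constant, and let $\mathbf u$ be the resulting solution. Next replace it by the constant $g_i(\xi_i,\mathbf u)$, and let $\mathbf u'$ be the solution. Then $\mathbf u'\sim_i\mathbf u$, so $g_i(\xi_i,\mathbf u')=g_i(\xi_i,\mathbf u)$. Thus $\mathbf u'$ solves the given equations. Measurability follows from (F1). $\diamond$

**Lemma 2.3.** Let two admissible families agree outside a finite set $F$. Denote their channels by $C_i,C'_i$ and their measurement laws by $R,R'$.

(i) Suppose $C'_i(\mathbf u)(dy)=\phi_i(y,\mathbf u)\,C_i(\mathbf u)(dy)$ for $i\in F$, with $\phi_i$ Borel and $i$-invariant. Then
$$R'(d\mathbf y)=\prod_{i\in F}\phi_i(y^i,\gamma(\mathbf y))\,R(d\mathbf y).$$

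(ii) In all cases, $\|R-R'\|\le\sum_{i\in F}\sup_{\mathbf u}\|C_i(\mathbf u)-C_i'(\mathbf u)\|$.

**Proof.** We can change one mechanism at a time, so let $F=\{i\}$. Fix the other seeds. Let $\Psi(a)$ be the measurement vector obtained when DM $i$ has the constant mechanism $a$. By uniqueness, $\mathbf y=\Psi(y^i)$ in both families.

By Lemma 2.2(ii), all the vectors $\gamma(\Psi(a))$ are $\sim_i$-equivalent to one vector $\mathbf u_*$. The two conditional laws of $\mathbf y$ are the images under $\Psi$ of $C_i(\mathbf u_*)$ and $C_i'(\mathbf u_*)$. Moreover, $\phi_i(a,\gamma(\Psi(a)))=\phi_i(a,\mathbf u_*)$. Both claims follow by integrating over the other seeds. $\diamond$

**Remark 2.1.** We may append to $y^i$ the noise $\omega_i$, or a new independent variable. This preserves SM, because for fixed noises a policy of the enlarged system acts as a policy of the given one. The relations $\sim_i$ do not change.

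## 3 Static Reduction of Non-Sequential Teams with Infinitely Many Decision Makers

### 3.1 The Lebesgue decomposition of a closed-loop law

**Assumption 3.1.** $Q=\bigotimes_iQ_i$ is a product probability measure on $\mathbb Y$, and $K_i(\omega_0,\mathbf u)\ll Q_i$ for all $i$, $\omega_0$ and $\mathbf u$.

By (F3), choose finite Borel densities $f_i(y^i,\omega_0,\mathbf u)$ that depend on $(\omega_0,\mathbf u)$ only through the measure $K_i(\omega_0,\mathbf u)$. They are $i$-invariant. For finite $F$, define
$$\ell_i=f_i(y^i,\omega_0,\mathbf u),\qquad \Lambda_F=\prod_{i\in F}\ell_i,$$
$$h_i=1-\int\sqrt{f_i}\,dQ_i,\qquad H_F=\sum_{i\in F}h_i,\qquad H=\sum_{i\in\mathbb N}h_i .$$
Note that $\int(\sqrt{f_i}-1)^2dQ_i=2h_i$. When $\omega_0$ and $\gamma$ are fixed, we evaluate these quantities at $\mathbf u=\gamma(\mathbf y)$.

**Theorem 3.1.** Suppose that Property SM and Assumption 3.1 hold. Fix $\omega_0$ and $\gamma$, and let $P=P^\gamma_{\omega_0}$ and $A=\{H<\infty\}$.

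(i) As the finite set $F$ increases to $\mathbb N$, in any manner, $\Lambda_F$ converges in $Q$-probability to one and the same finite limit $\Lambda^\gamma$. Up to a $Q$-null set,
$$\{\Lambda^\gamma>0\}=A\cap\bigcap_i\{\ell_i>0\}.$$

(ii) The restriction of $P$ to $A$ equals $\Lambda^\gamma Q$. Its restriction to $A^c$ is singular with respect to $Q$.

In particular, $P\ll Q$ if and only if $P(H<\infty)=1$, and $P\perp Q$ if and only if $P(H<\infty)=0$.

**Proof.**

**Step 1.** The *reference* mechanism of DM $i$ draws $y^i$ from $Q_i$, regardless of $\mathbf u$. For $G\subseteq\mathbb N$, let $P_G$ be the law of $\mathbf y$ when the DMs in $G$ use their original mechanisms and the others use reference mechanisms. Thus $P_\emptyset=Q$ and $P_{\mathbb N}=P$. For finite $F$, Lemma 2.3 gives
$$P_F=\Lambda_FQ,\qquad P=\Lambda_FP_{\mathbb N\setminus F}. \tag{2}$$
In particular, $E_Q\Lambda_F=1$, and every $\ell_i$ is positive $P$-a.s.

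Let $\Phi\ge0$ be a Borel function on $[0,\infty)$, and put
$$m_i^Q=\int\Phi(f_i)\,dQ_i,\qquad m_i^P=\int\Phi(f_i)f_i\,dQ_i .$$
Let $R$ be $P$ or $Q$, and suppose that $m_i^R$ is always positive and finite. In the family that generates $R$, multiply the channel of each $i\in F$ by $\Phi(f_i)/m_i^R$. The new family also generates a probability measure, so Lemma 2.3 yields
$$E_R\prod_{i\in F}\frac{\Phi(\ell_i)}{m_i^R}=1. \tag{3}$$

**Step 2.** We first consider $A^c$. Take $\Phi(t)=t^{1/2}$ for $R=Q$, and $\Phi(t)=t^{-1/2}1_{\{t>0\}}$ for $R=P$. In both cases $m_i^R=1-h_i\le e^{-h_i}$. Hence
$$E_Q\big[\Lambda_F^{1/2}e^{H_F}\big]\le1,\qquad E_P\big[\Lambda_F^{-1/2}e^{H_F}\big]\le1 .$$
On $A^c$ we have $H_F\to\infty$. There, $\Lambda_F\to0$ in $Q$-probability and $\Lambda_F\to\infty$ in $P$-probability. Both limits hold almost surely along a subsequence, so the restriction of $P$ to $A^c$ is singular. We put $\Lambda^\gamma=0$ on $A^c$.

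**Step 3.** We next prove convergence on $A$. Let $\psi$ be a bounded Borel function on $[0,\infty)$ which is $C^2$ near $1$ and has $\psi(1)=0$. For some constant $C_\psi$, both $G(t)=e^{\psi(t)}$ and $G(t)=te^{\psi(t)}$ satisfy
$$G(t)\le1+G'(1)(t-1)+C_\psi(\sqrt t-1)^2,\qquad t\ge0 .$$
Near $1$ this is Taylor's formula. Away from $1$, $(\sqrt t-1)^2$ is at least a positive multiple of $1+t$.

Substitute $t=f_i$ and integrate against $Q_i$. For $\Phi=e^\psi$ and either choice of $R$, this gives $m_i^R\le e^{2C_\psi h_i}$. By (3) and Markov's inequality,
$$R\Big(\sum_{i\in F}\psi(\ell_i)\ge b,\ H_F\le\delta\Big)\le e^{2C_\psi\delta-b}.$$
On $A$ we have $\sum_{i>n}h_i\to0$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
$$\limsup_{n\to\infty}\ \sup_{F\cap[n]=\emptyset}R\Big(A\cap\Big\{\sum_{i\in F}\psi(\ell_i)\ge b\Big\}\Big)\le e^{-b}.$$
This bound does not involve $C_\psi$. Apply it to $\pm\lambda\psi$ with $b=\lambda\varepsilon$, and let $\lambda\to\infty$. It follows that the sums $\sum_{i\in F}\psi(\ell_i)$ form a Cauchy net in $(P+Q)$-measure on $A$. They therefore converge there to a finite limit.

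The choice $\psi(t)=1_{\{|t-1|>1/2\}}$ shows that, almost everywhere on $A$, only finitely many $\ell_i$ lie outside $[1/2,3/2]$. The choice $\psi(t)=1_{\{|t-1|\le1/2\}}\log t$ shows that the product of the remaining factors converges in measure to a finite positive limit. Thus $\Lambda_F$ converges on $A$, in $(P+Q)$-measure, to a limit $\Lambda^\gamma$ as described in (i). Also $0<\Lambda^\gamma<\infty$ holds $P$-a.s. on $A$.

**Step 4.** We show that $1_AP\le\Lambda^\gamma Q$. Let $B$ be a Borel set depending on the first $k$ measurements, and let $n\ge k$. Under $P_{\mathbb N\setminus[n]}$, these measurements have law $Q_1\otimes\dots\otimes Q_k$. By (2),
$$E_P\big[1_B/\Lambda_{[n]}\big]\le P_{\mathbb N\setminus[n]}(B)=Q(B).$$
Fatou's lemma gives $\int_{A\cap B}(\Lambda^\gamma)^{-1}dP\le Q(B)$. By the monotone class theorem, this holds for every Borel set $B$. Multiplying both measures by $\Lambda^\gamma$ proves the claim.

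**Step 5.** We show that $\Lambda^\gamma Q\le P$. In the spirit of Yamada and Watanabe [23], we reconstruct the noises and then use uniqueness of solutions.

Enlarge each measurement to $(y^i,w^i)$ with $w^i=\omega_i$, as in Remark 2.1. The policy still uses only $y^i$. By (F3), the enlarged channel can be written as
$$K_i(\omega_0,\mathbf u)(dy)\,\kappa_i(dw\mid y,\mathbf u),$$
with $\kappa_i$ Borel and $i$-invariant. Let the reference mechanism draw $y^i$ from $Q_i$ and then $w^i$ from $\kappa_i$. It is still exogenous.

Let $\hat Q$ be the law of $(\mathbf y,\mathbf w)$ when all DMs use reference mechanisms. Its $\mathbf y$-marginal is $Q$. By Lemma 2.3, $\Lambda_F\hat Q$ is the law obtained when the DMs in $F$ use their original mechanisms instead. This has two consequences.

First, the equation $y^i=\eta^i(\omega_0,w^i,\gamma(\mathbf y))$ holds $\ell_i\hat Q$-a.e. Since $\Lambda^\gamma$ vanishes where $\ell_i=0$, all these equations hold $\Lambda^\gamma\hat Q$-a.e. Let $Y(\mathbf w)$ be the closed-loop measurement vector for the noises $\mathbf w$. By SM, $\mathbf y=Y(\mathbf w)$ holds $\Lambda^\gamma\hat Q$-a.e.

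Second, under $\Lambda_{[n]}\hat Q$ the vector $(w^1,\dots,w^n)$ has law $\nu_1\otimes\dots\otimes\nu_n$. As in Step 4, Fatou's lemma shows that the $\mathbf w$-marginal of $\Lambda^\gamma\hat Q$ is at most $\bigotimes_{i\ge1}\nu_i$.

Taking images under $Y$ gives $\Lambda^\gamma Q\le P$. Since $\Lambda^\gamma=0$ on $A^c$, this and Step 4 prove (ii). $\diamond$

### 3.2 Absolute continuity is decided in open loop

The reference measure in the next theorem need not be a product.

**Theorem 3.2.** Suppose that Property SM holds, and let $\mu$ be a probability measure on $\mathbb Y$. The following are equivalent.

(a) $K(\omega_0,\mathbf u)\ll\mu$ for all $\omega_0$ and $\mathbf u$.

(b) $P^\gamma_{\omega_0}\ll\mu$ for all $\omega_0$ and $\gamma\in\Gamma$.

**Proof.** Statement (a) is (b) for constant policies. Assume (a).

**Step 1.** Since $L^1(\mu)$ is separable, some sequence $K^m=\bigotimes_iK_i^m$ of open-loop laws is dense among them in total variation. Let $\mu_i$ be the $i$th marginal of $\mu$, and put
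$$Q_i^m=(1-2^{-i})K_i^m+2^{-i}\mu_i,\qquad Q^m=\bigotimes_iQ_i^m .$$
Each $Q^m$ satisfies Assumption 3.1. Let $H^m$ and $\Lambda_m^\gamma$ be the associated quantities.

Let $d$ be the Hellinger metric, with $d^2(\rho,\rho')=1-\int\sqrt{d\rho\,d\rho'}$. Two product measures are singular when the sum of $d^2$ over their factors diverges [9]. Given $(\omega_0,\mathbf u)$, some $K^m$ is not singular with respect to $K(\omega_0,\mathbf u)$, and then $\sum_id^2(K_i,K_i^m)<\infty$. Since $d^2(K_i^m,Q_i^m)\le2^{-i}$, we get $H^m(\omega_0,\mathbf u)<\infty$.

Let $A_m$ be the set of $(\omega_0,\mathbf u)$ for which $m$ is the first index with $H^m<\infty$. These Borel sets partition $\Omega_0\times\mathbb U$. Theorem 3.1 gives
$$P^\gamma_{\omega_0}(d\mathbf y)=\sum_m1_{A_m}(\omega_0,\gamma(\mathbf y))\,\Lambda_m^\gamma(\mathbf y)\,Q^m(d\mathbf y). \tag{4}$$

**Step 2.** Fix $\omega_0$, $\gamma$ and $m$. Write $P=P^\gamma_{\omega_0}$, $Q=Q^m$ and $A=\{H^m<\infty\}$. Let $\mu(B)=0$. It suffices to show that $P(A\cap B)=0$.

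Put $S_i(\mathbf u)=\{y:f_i(y,\omega_0,\mathbf u)>0\}$ and $S(\mathbf u)=\prod_iS_i(\mathbf u)$. If $H^m(\omega_0,\mathbf u)<\infty$, apply Theorem 3.1 to the constant policy $\mathbf u$. It shows that $K(\omega_0,\mathbf u)$ has a $Q$-density which is positive a.e. on $S(\mathbf u)$. Since $K(\omega_0,\mathbf u)(B)=0$,
$$Q(B\cap S(\mathbf u))=0\quad\text{for every }\mathbf u\text{ with }H^m(\omega_0,\mathbf u)<\infty. \tag{5}$$

For each $i$, take a refining sequence of finite partitions that generates the Borel sets of $\mathbb Y^i$. Let $D_i^r(y^i)$ be the cell of $y^i$ in the $r$th partition.

In closed loop, condition on the noises other than $\omega_i$. By Lemma 2.2(ii), $S_i(\mathbf u)$ is then a fixed set, and $y^i$ has a $Q_i$-density carried by it. Lévy's upward theorem gives
$$Q_i\big(S_i(\mathbf u)\mid D_i^r(y^i)\big)\to1\quad P\text{-a.s. as }r\to\infty .$$
By the Borel–Cantelli lemma, we may choose $r_1<r_2<\cdots$ such that
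$$\prod_{i\le n}Q_i\big(S_i(\mathbf u)\mid D_i^{r_n}(y^i)\big)\to1\quad P\text{-a.s.}$$
Moreover, $Q_i(S_i(\mathbf u))\ge1-2h_i$, so $\prod_{i>n}Q_i(S_i(\mathbf u))\to1$ on $A$.

Let $D_n(\mathbf y)$ be the cylinder with sides $D_i^{r_n}(y^i)$, $i\le n$. We have shown that $Q(S(\mathbf u)\mid D_n(\mathbf y))\to1$, $P$-a.s. on $A$. By (5), $Q(B\mid D_n(\mathbf y))\to0$ there.

On the other hand, Lévy's theorem gives $Q(B\mid D_n(\mathbf y))\to1_B(\mathbf y)$, $Q$-a.s. By Theorem 3.1, this also holds $P$-a.s. on $A$. Therefore $P(A\cap B)=0$. $\diamond$

**Remark 3.1.** It is not enough that (1) be uniquely solvable for the policy in question. Take one DM with $y=u+\omega_1$ and Gaussian noise. Let $\gamma(y)=y-T(y)$, where $T$ is a Borel bijection of $\mathbb R$ that maps a Lebesgue null set onto a set of full measure. The unique solution $y=T^{-1}(\omega_1)$ has a singular law, although all open-loop laws are Gaussian.

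### 3.3 Policy-independent static reduction under solvability

**Definition 3.1.** The team has a *policy-independent static reduction with reference measure* $\mu$ if there is a Borel function $\Lambda\ge0$ such that
$$P^\gamma_{\omega_0}(d\mathbf y)=\Lambda(\omega_0,\mathbf y,\gamma(\mathbf y))\,\mu(d\mathbf y)\quad\text{for all }\omega_0\text{ and }\gamma .$$

In that case $J(\gamma)$ is the expected cost of $\gamma$ in a static team. Its measurements have law $\mu$ and are independent of $\omega_0$, and its cost function is $c\Lambda$.

Theorem 3.1 defines a density for each policy, as a limit in probability. To obtain one function for all policies, we need one sequence of partial products that converges almost surely for every policy. The full sequence may fail to do so (Example 5.2).

**Assumption 3.2 (Locality).** For every $i$ and $\omega_0$,
$$\Delta_i(\omega_0,n):=\sup_{\mathbf u}\|K_i(\omega_0,\mathbf u)-K_i(\omega_0,\mathbf u^{(n)})\|\to0\quad\text{as }n\to\infty .$$

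This holds if, for each $\omega_0$, each measurement is a function of a finite set of actions and of its noise. It also holds if the action spaces are compact metric and each channel is continuous in $\mathbf u$ in total variation.

**Theorem 3.3.** Suppose that Property SM and Assumption 3.2 hold. The team has a policy-independent static reduction with reference measure $\mu$ if and only if $\mu$ dominates every open-loop law.

**Proof.** Necessity follows by taking constant policies.

For sufficiency, let $q_m$ be the density of the part of $Q^m$ that is absolutely continuous with respect to $\mu$. By (4) and Theorem 3.2, the $\mu$-density of $P^\gamma_{\omega_0}$ is $\sum_m1_{A_m}\Lambda_m^\gamma q_m$. Neither $A_m$ nor $q_m$ depends on $\gamma$. It thus suffices to construct, under Assumption 3.1, a Borel function $\Lambda$ such that $\Lambda(\omega_0,\mathbf y,\gamma(\mathbf y))=\Lambda^\gamma(\mathbf y)$ holds $Q$-a.s. for all $\omega_0$ and $\gamma$.

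**Step 1.** For all $n,k\ge1$ there is $\delta(n,k)>0$ with the following property. If $(a_i,b_i)$ are at most $n$ pairs of nonnegative random variables with mean one and $E|a_i-b_i|\le\delta(n,k)$, then
$$\Pr\Big(\prod_ia_i>\prod_ib_i+2^{-k}\Big)\le2^{-k}. \tag{6}$$
This follows from Markov's inequality and the uniform continuity of multiplication on bounded sets.

Put $n_0=0$ and $n_1=1$. Choose $n_{k+1}>n_k$ such that $\Delta_i(\omega_0,n_{k+1})\le\delta(n_k,k)$ for all $i\le n_k$. For given integers, this condition on $\omega_0$ is coanalytic. By (F2), each $n_k$ can therefore be chosen as a Borel function of $\omega_0$.

Define $\Lambda=\lim_k\Lambda_{[n_k]}$ where the limit exists and is finite, and $\Lambda=0$ elsewhere. This is a Borel function of $(\omega_0,\mathbf y,\mathbf u)$, and no policy enters its definition.

**Step 2.** Fix $\omega_0$ and $\gamma$, and work under $Q$. Let $\mathcal F_k=\sigma(y^i:i\le n_k)$. For $n_{k-1}<i\le n_k$, put $\tilde\ell_i=f_i(y^i,\omega_0,\mathbf u^{(n_{k+1})})$. Let $L_k$ and $\tilde L_k$ be the products of the $\ell_i$ and of the $\tilde\ell_i$ over this block.

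The channel $K_i$ does not depend on $u^i$. Integrating first over $y^i$, we find that $\ell_i$ and $\tilde\ell_i$ have mean one, and that $E_Q|\ell_i-\tilde\ell_i|\le\delta(n_k,k)$. By (6) and the Borel–Cantelli lemma, almost surely
$$L_k\le M_k:=\tilde L_k+2^{-k}\quad\text{for all large }k. \tag{7}$$

The variable $\tilde L_k$ is $\mathcal F_{k+1}$-measurable. Also $E_Q[\tilde L_k\mid\mathcal F_{k-1}]=1$. To see this, fix all measurements outside the block, and apply the identity $E_Q\Lambda_F=1$ to the corresponding policy that is constant outside the block.

Consequently, the partial products of $M_k/(1+2^{-k})$ over even $k$ form a nonnegative martingale, and so do those over odd $k$. Both converge almost surely. Hence $\prod_{j\le k}M_j$ has a finite limit.

By (7), the sequence $\prod_{j\le k}(L_j/M_j)$ is eventually nonincreasing, so it also converges. Thus $\Lambda_{[n_k]}=\prod_{j\le k}L_j$ converges almost surely. By Theorem 3.1, its limit is $\Lambda^\gamma$. $\diamond$

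**Remark 3.2.** Consider a finite solvable team with countable measurement spaces and standard Borel primitives. All its noise, independent or not, may be placed in $\omega_0$, and Theorem 3.3 then applies to any $\mu$ that charges every point. This includes the standard Borel case of the causal teams reduced in [12, Theorem 3.1].

**Remark 3.3.** We do not know whether Assumption 3.2 can be dropped from Theorem 3.3. Under the continuum hypothesis it can, if $\Lambda$ is only required to be universally measurable. One takes Mokobodzki's medial limit of $\Lambda_{[n]}$, which agrees with the limit in probability under every measure for which that limit exists. Nutz [13] uses this device for stochastic integrals.

## 4 Finite Static Approximations and Existence of Optimal Policies

An infinite team may have no static reduction. Its finite truncations always have one under Assumption 3.1. Let $\gamma^{(n)}$ agree with $\gamma$ for $i\le n$ and equal the constant $\bar u^i$ for $i>n$. Under $\gamma^{(n)}$, the mechanisms of the DMs $i>n$ do not affect any action. So (2) gives
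$$J_n(\gamma):=J(\gamma^{(n)})=\int c(\omega_0,\mathbf u^{(n)})\prod_{i\le n}f_i(y^i,\omega_0,\mathbf u^{(n)})\ \nu_0(d\omega_0)\prod_{i\le n}Q_i(dy^i), \tag{8}$$
where $u^i=\gamma^i(y^i)$. This is the cost of a static team with $n$ DMs and independent measurements.

**Assumption 4.1.** Each $\mathbb U^i$ is a compact metric space. For every $i$ and $\omega_0$, the map $\mathbf u\mapsto K_i(\omega_0,\mathbf u)$ is continuous from the product topology to total variation.

**Theorem 4.1.** Suppose that Property SM and Assumptions 3.1 and 4.1 hold.

(i) If $c$ is bounded and continuous in $\mathbf u$, then $\sup_{\gamma\in\Gamma}|J_n(\gamma)-J(\gamma)|\to0$.

(ii) If $c\ge0$ is lower semicontinuous in $\mathbf u$, then $J$ attains its minimum on $\Gamma$.

By (i), the values of the static teams (8) converge to the optimal value. Their asymptotically optimal policies, extended arbitrarily to the other DMs, are asymptotically optimal for $J$.

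**Proof.**

**Step 1.** We recall a standard coupling; see [2]. Let the seed $\xi_i$ be a Poisson process of points $(y,s,t)\in\mathbb Y^i\times\mathbb R_+^2$ with intensity $Q_i(dy)\,ds\,dt$. Given a $Q_i$-density $f$, select the point with least $t$ among those with $s\le f(y)$, and output its coordinate $y$. Output a fixed value if this selection is undefined.

The output has density $f$. The outputs for $f$ and $f'$ can differ only if the first point with $s\le\max(f,f')$ has $s>\min(f,f')$. This has probability at most $\int|f-f'|\,dQ_i$.

Taking $f=f_i(\cdot,\omega_0,\mathbf u)$ defines a mechanism with channel $K_i$. By Lemma 2.3, giving it to finitely many DMs does not change the closed-loop law.

**Step 2.** We prove (i). Take any sequence of policies $\gamma_n$, and fix $\omega_0$. Give the first $n$ DMs the mechanisms of Step 1. Using the same seeds, let $\mathbf u$ be the solution under $\gamma_n$, and let $\mathbf u'$ be the solution under its truncation $\gamma_n^{(n)}$. Let $\pi_n$ be the law of $(\mathbf u,\mathbf u')$.

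Let $i\le n$. By Lemma 2.2(ii), both $K_i(\omega_0,\mathbf u)$ and $K_i(\omega_0,\mathbf u')$ are functions of the seeds other than $\xi_i$. DM $i$ uses the same policy in both systems. Conditioning on the other seeds, we get $\pi_n(O_{i,\delta})\le\delta$, where
$$O_{i,\delta}=\{(\mathbf u,\mathbf u'):u^i\ne u'^i,\ \|K_i(\omega_0,\mathbf u)-K_i(\omega_0,\mathbf u')\|<\delta\}.$$
This set is open in the compact space $\mathbb U\times\mathbb U$. Every weak limit point $\pi$ of $(\pi_n)$ thus satisfies $\pi(O_{i,\delta})\le\delta$ for all $i$ and $\delta$.

Hence, $\pi$-a.s., no $i$ has both $u^i\ne u'^i$ and $K_i(\omega_0,\mathbf u)=K_i(\omega_0,\mathbf u')$. By Lemma 2.1, $\pi$ is carried by the diagonal. It follows that
$$\int\big(c(\omega_0,\mathbf u)-c(\omega_0,\mathbf u')\big)\,d\pi_n\to0 .$$
Dominated convergence in $\omega_0$ gives $J(\gamma_n)-J_n(\gamma_n)\to0$. Since the sequence was arbitrary, (i) follows.

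**Step 3.** Append an independent uniform variable $r^i$ to each measurement, as in Remark 2.1. All the assumptions persist, with the same densities $f_i$. A randomized policy $\gamma^i(y^i,r^i)$ determines the joint law $\theta_i$ of $(y^i,u^i)$ when $y^i\sim Q_i$.

Let $\Theta_i$ be the set of all probability measures on $\mathbb Y^i\times\mathbb U^i$ with first marginal $Q_i$. Each of them arises in this way. Give $\Theta_i$ the topology generated by the maps
$$\theta_i\mapsto\int b(y)a(u)\,d\theta_i,\qquad b\in L^1(Q_i),\quad a\in C(\mathbb U^i).$$
This is the usual topology of Young measures, in which $\Theta_i$ is compact and metrizable; see [3]. The same is then true of $\Theta=\prod_i\Theta_i$.

Let $c$ be bounded and continuous in $\mathbf u$. By (8), $J_n$ is a function of $\theta\in\Theta$. We show that it is continuous.

Fix $\omega_0$ and $\varepsilon>0$. The set $\{K_i(\omega_0,\mathbf u):\mathbf u\in\mathbb U\}$ is compact in total variation. Cover it by finitely many open $\varepsilon$-balls with centers $K_{ij}$ in the set, and take a subordinate continuous partition of unity $(\chi_{ij})_j$. For $i\le n$, replace the channel $K_i$ by
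$$\sum_j\chi_{ij}\big(K_i(\omega_0,\mathbf u)\big)K_{ij},$$
keeping $r^i$ independent and uniform. The new channel is $i$-invariant and within $\varepsilon$ of the old one. By Lemma 2.3(ii), the truncated cost given $\omega_0$ changes by at most $n\varepsilon\sup c$, for every policy.

By Lemma 2.3(i), the new conditional cost is a finite sum of terms
$$\int a(u^1,\dots,u^n)\prod_{i\le n}b_i(y^i)\,\theta_i(dy^i,du^i),$$
with $a$ continuous and $b_i\in L^1(Q_i)$. Such terms are continuous in $\theta$, by the Stone–Weierstrass theorem. The truncated cost given $\omega_0$ is therefore a uniform limit of continuous functions. Dominated convergence shows that $J_n$ is continuous.

By (i), applied to the enlarged system, $J$ is also a continuous function of $\theta$.

**Step 4.** Let $c\geq0$ be lower semicontinuous in $\mathbf u$, and let $d_{\mathbb U}$ metrize $\mathbb U$. The functions
$$c_m(\omega_0,\mathbf u)=\min\Big\{m,\ \min_{\mathbf v}\big[c(\omega_0,\mathbf v)+m\,d_{\mathbb U}(\mathbf u,\mathbf v)\big]\Big\}$$
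are Borel by (F1). They are bounded, continuous in $\mathbf u$, and increase to $c$. By Step 3 and monotone convergence, $J$ is lower semicontinuous on $\Theta$. It therefore has a minimizer.

By Fubini's theorem, we can fix a value of $r^1$ without increasing the cost. We then fix $r^2$, and so on. This produces a sequence of minimizers in which each coordinate is eventually constant and deterministic. Its limit is given by a policy in $\Gamma$, and is a minimizer by lower semicontinuity. $\diamond$

## 5 Examples

**Example 5.1 (A team in which no DM can act first).** Index the DMs by the integers. Let $\Omega_0=\mathbb U^i=[-1,1]$, let the noises be standard Gaussian, and fix gains $a_i>0$. With $t^+$ and $t^-$ the positive and negative parts of $t$, put
$$y^i=m_i(\omega_0,\mathbf u)+\omega_i,\qquad m_i=a_i\,\omega_0\,(u^{i-1})^-(u^{i+1})^+(u^{i+2})^- .$$
The sign pattern is borrowed from the conserved landscapes of reversible cellular automata [18]. For $\omega_0\ne0$, every measurement depends on the actions of both neighbors. So CI fails, and no nonempty proper group of DMs can act before the others.

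To verify SM, let
$$L(\mathbf u)=\{i:u^{i-1}<0,\ u^{i+1}>0,\ u^{i+2}<0\}.$$
Distinct members of $L(\mathbf u)$ are at distance at least $3$. Suppose that $\mathbf v$ agrees with $\mathbf u$ outside $L(\mathbf u)$. The spacing gives $L(\mathbf u)\subseteq L(\mathbf v)$. If $j\in L(\mathbf v)\setminus L(\mathbf u)$, then one of $j-1,j+1,j+2$ belongs to $L(\mathbf u)$, which contradicts the spacing of $L(\mathbf v)$. Thus $L(\mathbf v)=L(\mathbf u)$, and all the $m_i$ agree at $\mathbf u$ and $\mathbf v$.

Given $\gamma$ and $\omega$, put $v^i=\gamma^i(\omega_i)$. Any solution $\mathbf u$ agrees with $\mathbf v$ outside $L(\mathbf u)$, so $u^i=\gamma^i(m_i(\omega_0,\mathbf v)+\omega_i)$. Conversely, the vector defined by this formula agrees with $\mathbf v$ outside $L(\mathbf v)$, so it is a solution. This proves SM.

With $Q_i$ standard Gaussian, $h_i=1-e^{-m_i^2/8}$. By Theorem 3.1, $P^\gamma_{\omega_0}\ll Q$ exactly when $\sum_im_i^2<\infty$ almost surely in closed loop. If $\sum_ia_i^2<\infty$, Theorem 3.3 gives a policy-independent static reduction, with
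$$\Lambda=\exp\sum_i\big(m_iy^i-\tfrac12m_i^2\big),$$
where the series is summed in the blocks of that proof.

If $\sum_ia_i^2=\infty$, no reference measure works. Choose a residue class modulo $4$ on which the sum diverges, and take $\omega_0=1$. For $i$ in this class, put $(u^{i-1},u^i,u^{i+1},u^{i+2})=(-1,0,t,-1)$. The open-loop laws for $t\in[0,1]$ are then mutually singular.

For all gains, Theorem 4.1 applies to the cost $\sum_i2^{-|i|}(u^i-\omega_0)^2$. An optimal policy exists, and the values of the finite static teams converge to the optimal value.

**Example 5.2 (The partial products may diverge almost surely).** Divide the DMs into consecutive blocks. Block $k$ is a complete binary tree with $k^4$ levels. Each node is numbered after its left subtree and before its right subtree. The actions are $\pm1$, and they trace a path from the root that turns right after $+1$ and left after $-1$. A DM on the path observes $k^{-3}+\omega_i$, and any other DM observes $\omega_i$. The noises are standard Gaussian. Property C and Assumption 3.2 hold, and $H$ is bounded for the standard Gaussian reference $Q$.

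Let each DM play the sign of its measurement. Under $Q$, the measurements along the paths are independent and standard Gaussian. So $\log\Lambda_{[n]}$ converges almost surely along the ends of the blocks.

Within a block, however, the DMs on the path with positive measurements all precede those with negative measurements. The positive ones raise $\log\Lambda_{[n]}$ by $(1+o(1))k/\sqrt{2\pi}$. Hence $\limsup_n\Lambda_{[n]}=\infty$ almost surely. Convergence in probability in Theorem 3.1 thus cannot be replaced by almost sure convergence.

## 6 Conclusion

For countable standard Borel teams with independent noises, solvability is enough to determine closed-loop absolute continuity from the open-loop laws. With local channels, the same test decides whether a policy-independent static reduction exists. Under the domination, compactness and continuity assumptions of Section 4, optimal policies exist and finite static approximations converge, even when that test fails. It remains open whether a single Borel density exists without locality.
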